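# Dimension of margin-closed Gaussian vector autoregressive time series models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian VAR($k$) model in $d$ variables is margin-closed, with respect to the partition into single variables, if every component is AR($k$). The existing parametric families achieve this by imposing $kd(d-1)$ constraints. It is shown that $2kd^{3/2}$ constraints are enough when components may share autoregressive roots, so that the fraction of parameters lost to closure tends to zero as $d$ grows. This order cannot be improved: for $d\ge5$ and every $k$, at least $kd^{3/2}/9$ constraints are needed. The exact number of constraints is obtained for $k=1$ and all $d$, and for every $k$ when $d\ge(200k)^2$. For fixed $k$ it is asymptotic to $2kd^{3/2}$.

## 1 Introduction

A component of a $d$-variate Gaussian vector autoregression of order $k$, VAR($k$), is in general an ARMA process with orders as large as $kd$ and $k(d-1)$; see Zellner and Palm (1974) and Lütkepohl (1984). This is inconvenient if univariate models are to be chosen first and joined afterwards. Zhang, Joe and Nolde (2022) therefore introduced VAR models that are closed under margins. In this article, closure always refers to single variables: each component must be AR($k$).

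Zhang et al. (2022) require each component to satisfy one of two conditional independence relations. The resulting families have $k$ autocorrelations per component and one cross-correlation per pair. They keep $kd+\binom d2$ of the $kd^2+\binom d2$ correlation parameters of a VAR($k$) model. The same parameterization underlies the regime-switching models of Zhang et al. (2023).

These conditions are only sufficient, so one can ask how much of the loss of $kd(d-1)$ parameters is forced by closure. A rough count suggests that all of it is, because each of the $d$ components needs $k(d-1)$ cancellations between its AR and MA roots.

The main goal of this article is to show that this count is wrong for every $d\ge4$, and that the correct order is $kd^{3/2}$. Suppose the $kd$ roots of the VAR model are tied into $m$ groups of equal size. The ties cost about $(kd)^2/m$ parameters, but each component then needs only $m-k$ cancellations. The total is smallest when $m$ is near $k\sqrt d$. We construct such families and prove that no family is larger when $k=1$ or $d\ge(200k)^2$. For the remaining cases with $d\ge5$, the number of constraints is determined up to an absolute constant factor.

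Conditions under which a linear aggregate is efficiently forecast from its own past go back to Kohn (1982). Cubadda, Hecq and Palm (2009) show that common cyclical features and cointegration lower the marginal orders. These features correspond to multiple roots at 0 and 1, and the first step of our construction uses the same mechanism. To our knowledge, the dimension of the set of margin-closed models has not been studied.

Section 2 sets up the notation. Section 3 states the main theorem, gives the construction and proves its optimality for $k=1$. Section 4 has numerical examples and Section 5 has concluding remarks. The lower bounds for general $k$ are proved in the Appendix.

## 2 Gaussian VAR process in state-space form

Let $d\ge2$, $k\ge1$ and $n=kd$. Consider the stationary process

$$Z_t=\Phi_1Z_{t-1}+\cdots+\Phi_kZ_{t-k}+\epsilon_t,\qquad \epsilon_t\overset{\text{i.i.d.}}{\sim}\mathcal N_d(0,\Sigma),$$

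with parameter $\theta=(\Phi_1,\dots,\Phi_k,\Sigma)$. Put $X_t=(Z_t^T,\dots,Z_{t-k+1}^T)^T$, and let $F_\theta$ be the companion matrix, so that $E[X_{t+1}\mid X_t]=F_\theta X_t$. We assume that $\Sigma$ is positive definite and that the eigenvalues of $F_\theta$, called the roots, lie inside the unit circle. The parameter space is then an open set of dimension

$$N=kd^2+d(d+1)/2 .$$

Let $\Gamma_h=\operatorname{Cov}(Z_{t+h},Z_t)$, $C_0=(0,\dots,0,I_d)$ and $G_\theta=\operatorname{Cov}(X_t,Z_t)$. A *realization* of $\theta$ is a triple

$$(C,F,G)=(C_0T,\ T^{-1}F_\theta T,\ T^{-1}G_\theta)$$

with $T$ real and invertible. Since $F_\theta^lG_\theta=\operatorname{Cov}(X_t,Z_{t-l})$, every realization satisfies

$$\Gamma_{l-k+1}=CF^lG\qquad(l\ge0),\tag{1}$$

and $(G,FG,\dots,F^{k-1}G)=T^{-1}\operatorname{Cov}(X_t)$ is invertible. Stacking $CF^{k-1},\dots,CF,C$ gives $T$.

Throughout, AR($k$) includes lower orders. The next lemma restates the Yule–Walker equations.

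**Lemma 1.** *Let $v\in\mathbb R^d$ be nonzero. The process $v^TZ_t$ is AR($k$) if and only if there is a real monic polynomial $\phi$ of degree $k$ with $v^TCF^l\phi(F)Gv=0$ for all $l\ge0$. In that case $\phi$ divides the minimal polynomial $\mu$ of $F$, and $\phi$ determines the autocorrelations of $v^TZ_t$.*

*Proof.* Write $\phi(z)=z^k-\sum_i a_iz^{k-i}$. By (1), the condition says that $v^TZ_t-\sum_ia_iv^TZ_{t-i}$ is uncorrelated with the past of $v^TZ_t$.

The leading $k\times k$ Hankel matrix of the sequence $v^TCF^lGv$ is a nonsingular covariance matrix with its rows reversed. So no nonzero polynomial of degree below $k$ annihilates this sequence, and $\phi$ divides every polynomial that does, including $\mu$. The roots of $\phi$ are therefore inside the unit circle, and the AR equation determines the autocorrelations. ∎

Let $\mathcal M$ be the set of $\theta$ for which all $d$ components are AR($k$). It is semialgebraic, because $G_\theta$ is rational in $\theta$ and only $l<n$ matters in Lemma 1. The number of constraints imposed by closure is the codimension

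$$c(d,k)=N-\dim\mathcal M .$$

Standardizing the variances, as in a copula model, lowers both $N$ and $\dim\mathcal M$ by $d$.

We use the following properties of semialgebraic sets and maps (Bochnak, Coste and Roy, 1998), with $\dim\emptyset=-\infty$.

- The dimension of a finite union is the largest of the dimensions.
- The dimension of a fibre is a semialgebraic function of the base point. If all nonempty fibres have dimension at most $e$, the dimension of the domain is at most $e$ plus that of the image. Equality holds if they all have dimension $e$.
- The dimension of the set of real points of a complex variety is at most the complex dimension of the variety.

## 3 Number of constraints for closure under margins

Section 3.1 has a small example and the main theorem. Section 3.2 constructs large margin-closed families. Section 3.3 develops the method for the lower bounds and applies it to $k=1$.

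### 3.1 Effect of shared roots

**Example 1** (4-dimensional VAR(1) process). Let $W_t$ be VAR(1) with coefficient matrix $\operatorname{diag}(\alpha,\alpha,\beta,\beta)$ and any innovation covariance matrix. Choose four directions $u_1,\dots,u_4$ in the plane. For $i=1,2$, let $Z_{i,t}$ be the residual from regressing $W_{i,t}$ on $(W_{3,t},W_{4,t})u_i$. For $i=3,4$, let it be the residual from regressing $W_{i,t}$ on $(W_{1,t},W_{2,t})u_i$.

Write $Z_{1,t}=W_{1,t}-b\xi_t$, where the regressor $\xi_t$ is uncorrelated with $Z_{1,t}$. Then

$$E[Z_{1,t+h}\mid W_t]=\alpha^hZ_{1,t}+b(\alpha^h-\beta^h)\xi_t ,$$

so $Z_{1,t}$ has autocorrelations $\alpha^h$ and is AR(1). The other components are AR(1) for the same reason. If the map from $W_t$ to $Z_t$ is invertible, then $Z_t$ is a margin-closed VAR(1) process.

The construction uses $2+10+4=16$ numbers, or 12 after standardization. The families of Zhang et al. (2022) have 10.

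To state the general result, define for an integer $s\ge1$

$$K(s)=\min\Big\{\sum_{a=1}^m(r_a^2+d-1):\ m\ge1,\ r_a\in\{1,2,\dots\},\ \sum_{a=1}^m r_a=s\Big\}.$$

Set $K(0)=0$ and $\kappa(d,k)=K(kd)-kd$.

**Theorem 1.**

(a) *For all $d\ge2$ and $k\ge1$, we have $c(d,k)\le\kappa(d,k)$ and*

$$2kd\sqrt{d-1}-kd\le\kappa(d,k)\le2kd^{3/2}.$$

(b) *If $k=1$, or if $d\ge(200k)^2$, then $c(d,k)=\kappa(d,k)$.*

(c) *For all $k\ge1$ and $d\ge5$,*

$$c(d,k)\ge\tfrac12kd\sqrt{d-4}-\tfrac14kd\ge kd^{3/2}/9 .$$

The choice $r_1=\dots=r_{kd}=1$ gives the count $kd(d-1)$ of Zhang et al. (2022). Merging two of these parts replaces $2d$ by $d+3$, which is an improvement for every $d\ge4$.

For large $d$, the improvement cannot be obtained from degenerate solutions of their sufficient conditions. Their Condition 1 for a component sets the $k(d-1)$ off-diagonal coefficients in its equation to zero. Their Condition 2 does the same for the time-reversed process, and time reversal is a semialgebraic bijection of the parameter space. At least half of the components use the same condition. Hence all the models covered by these conditions form a set of codimension at least $kd(d-1)/2$.

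We record some properties of $K$. The lower bound on $\kappa$ in (a) follows from $r^2+d-1\ge2r\sqrt{d-1}$. For the upper bound, take $m=\lceil k\sqrt d\,\rceil$ parts that differ by at most one. Then $\sum r_a^2\le n^2/m+m/4$, so $K(n)\le2kd^{3/2}+d$.

Splitting a part $r\ge2$ as evenly as possible saves at least $(r^2-1)/2$ and costs $d-1$. So every part of an optimal list satisfies $r\le\sqrt{2d-1}\le d$. Increasing one such part by 1 shows that $K(s+1)\le K(s)+2\sqrt{2d}+1$ for $s\ge1$. Together with $K(1)=d\le n$, this gives

$$K(n)\le K(s)+(2\sqrt{2d}+2)(n-s)\qquad(0\le s\le n).\tag{2}$$

### 3.2 Construction of margin-closed families

The next proposition completes the proof of Theorem 1(a). It describes the VAR polynomial by its roots and root vectors, as in Gohberg, Lancaster and Rodman (1982).

**Proposition 1.** *Let $r_1,\dots,r_m\in\{1,\dots,d\}$ have sum $kd$. Then $\mathcal M$ contains a semialgebraic set of codimension $\sum_a(r_a^2+d-1)-kd$, on which the marginal AR polynomials have $m$ distinct roots in total.*

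*Proof.* Write the sequence $1,\dots,d$ out $k$ times and cut it into consecutive pieces $I_1,\dots,I_m$ of lengths $r_1,\dots,r_m$. No piece repeats an index, and each index belongs to exactly $k$ pieces. For $-1<\lambda_1<\dots<\lambda_m<1$, put

$$J=\operatorname{diag}(\lambda_1I_{r_1},\dots,\lambda_mI_{r_m}),\qquad \phi_j(z)=\prod_{a:\,j\in I_a}(z-\lambda_a).$$

Let $H=(H_1,\dots,H_m)$, where $H_a$ is $d\times r_a$ with rows $h_{a,j}^T$. The rows with $j\in I_a$ form an identity matrix. The other rows are free, and we collect them in $h$.

Let $T$ be the stack of $HJ^{k-1},\dots,HJ,H$. At $h=0$ it is a permuted direct sum of Vandermonde matrices, so it is invertible for small $h$. The matrix $TJT^{-1}$ is a companion matrix. With a choice of $\Sigma$, it defines a model $\theta$ that has a realization $(H,J,G)$.

The map $(\lambda,h,\Sigma)\mapsto\theta$ is injective, because the $\lambda_a$ are the roots and the columns of $H_a$ span $C_0\ker(F_\theta-\lambda_a)$. Its domain has dimension

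$$m+\sum_ar_a(d-r_a)+d(d+1)/2=N-\sum_a(r_a^2-1).$$

Split the $j$th column of $G$ into blocks $g_{a,j}\in\mathbb R^{r_a}$. By (1),

$$(\Gamma_{l-k+1})_{ij}=\sum_a\lambda_a^l\,h_{a,i}^Tg_{a,j}.$$

By Lemma 1, each component $j$ is AR($k$) with polynomial $\phi_j$ if

$$h_{a,j}^Tg_{a,j}=0\qquad\text{for all }a\text{ and all }j\notin I_a.\tag{3}$$

These are $md-kd$ equations. It remains to find a solution at which their differentials are independent.

Take $h=0$, and take $\Sigma$ with no zero entry. The coefficient matrices are then diagonal, with polynomials $\phi_i$. The moving average weights of component $i$ are

$$\psi_{i,u}=\sum_{a:\,i\in I_a}\lambda_a^{u+k-1}/\phi_i'(\lambda_a),$$

and this expression is zero for $1-k\le u<0$. Substitute it in $(\Gamma_{l-k+1})_{ij}=\Sigma_{ij}\sum_{u\ge0}\psi_{i,u+l-k+1}\psi_{j,u}$ and compare coefficients of $\lambda_a^l$. The entry of $g_{a,j}$ indexed by $i\in I_a$ is

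$$\frac{\Sigma_{ij}}{\phi_i'(\lambda_a)\prod_{b:\,j\in I_b}(1-\lambda_a\lambda_b)}\ne0 .$$

At this point the differentials of (3) are $g_{a,j}^T\,\mathrm dh_{a,j}$. They are nonzero and involve disjoint sets of variables. The implicit function theorem gives the result. ∎

The equations (3) are solved for entries of $h$. Thus $\Sigma$ and the roots $\lambda_a$ remain locally free.

### 3.3 Lower bound on the number of constraints

A lower bound must also cover complex roots and Jordan blocks. For a real $n\times n$ matrix $F$, define its *multiplicity list* $r_1\ge\dots\ge r_m$ to consist of the nonzero numbers

$$\dim\ker(F-\lambda)^j-\dim\ker(F-\lambda)^{j-1},\qquad\lambda\in\mathbb C,\ j\ge1 .$$

The following facts come from the Jordan form; see Gantmacher (1959, Chapter VIII) for the second.

- The sum of the $r_a$ is $n$, and $m$ is the degree of the minimal polynomial $\mu$.
- The matrices commuting with $F$ form a space of dimension $\sum r_a^2$.
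- If $p$ divides $\mu$, then $\dim\ker p(F)$ is the sum of $\deg p$ entries of the list, and $\operatorname{rank}p(F)$ is the sum of the other entries.

Let $\mathcal X_F$ be the set of pairs $x=(C,G)$ such that $(C,F,G)$ realizes some model. Let $\mathcal Z_F$ be the subset for which the model is margin-closed. Lemma A.1 shows that $\dim\mathcal X_F\le N$. For $x\in\mathcal X_F$, put

$$\mathcal A(x)=\{v\in\mathbb R^d\setminus\{0\}:\ v^TZ_t\text{ is AR}(k)\}.$$

An invertible $d\times d$ matrix $V$ acts on $\mathcal X_F$ by $x\cdot V=(V^TC,GV)$, which replaces $Z_t$ by $V^TZ_t$.

**Lemma 2.**

(i) *Suppose $\dim\mathcal Z_F\le N-\delta$ for every $F$ with multiplicity list $(r_a)$. Then the margin-closed models with this list have codimension at least $\sum_a(r_a^2-1)+\delta$.*

(ii) *Suppose $\mathcal Y\subset\mathcal X_F$ is semialgebraic and invariant under $GL_d(\mathbb R)$, and $\dim\mathcal A(x)\le d-s$ on $\mathcal Y$. Then $\dim(\mathcal Y\cap\mathcal Z_F)\le\dim\mathcal Y-ds$.*

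*Proof.* (i) A pair $(C,G)$ determines both $\theta$ and $T$. So each nonempty fibre of $\mathcal Z_F\to\mathcal M$ is a copy of the group of invertible real matrices commuting with $F$. The margin-closed models with $F_\theta$ similar to $F$ therefore have dimension at most $N-\delta-\sum r_a^2$. The polynomial $\mu$ has $m$ coefficients, and it determines the similarity class up to finitely many choices. This adds at most $m$ to the dimension.

(ii) Consider the pairs $(x,V)$ with $x\in\mathcal Y$ and $x\cdot V\in\mathcal Z_F$. The map $(x,V)\mapsto(x\cdot V,V)$ identifies them with $(\mathcal Y\cap\mathcal Z_F)\times GL_d(\mathbb R)$. For fixed $x$, every column of $V$ lies in $\mathcal A(x)$. Hence $\dim(\mathcal Y\cap\mathcal Z_F)+d^2\le\dim\mathcal Y+d(d-s)$. ∎

For $k=1$, the set $\mathcal A(x)$ can be bounded at every point. The idea is that an AR(1) direction has the least variance in a certain affine space. It is an elementary analogue of the minimal vectors of Kempf and Ness (1979).

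**Lemma 3.** *If $k=1$ and $\deg\mu=m$, then $\dim\mathcal A(x)\le d-(m-1)$.*

*Proof.* Put $A=\Phi_1^T$, and give $\mathbb R^d$ the inner product defined by $\Gamma_0$. Let $E(v)$ be the span of $v,Av,A^2v,\dots$. By Lemma 1, each $v\in\mathcal A(x)$ is orthogonal to $W(v)=(A-\lambda)E(v)$ for some real root $\lambda$.

Fix $\lambda$ and a monic divisor $p$ of $\mu$, of degree $e$. Let $\mathcal B$ be the set of such $v$ whose minimal polynomial under $A$ is $p$. Finitely many sets $\mathcal B$ cover $\mathcal A(x)$. For $v\in\mathcal B$ we have $E(v)=\mathbb Rv\oplus W(v)$, so $\dim W(v)=e-1$.

Consider the pairs $(v,w)$ with $v\in\mathcal B$, $w\in W(v)$ and $E(v+w)=E(v)$. The last condition holds for all small $w\in W(v)$, so these pairs form a set of dimension $\dim\mathcal B+e-1$.

The sum $u=v+w$ determines the pair. Indeed $W(v)=(A-\lambda)E(u)$, and $w$ is the orthogonal projection of $u$ on this space. Since $u\in\ker p(A)$,

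$$\dim\mathcal B+e-1\le\dim\ker p(A)\le d-(m-e).\qquad∎$$

*Proof of Theorem 1(b) for $k=1$.* Lemma 3 and Lemma 2(ii) give $\dim\mathcal Z_F\le N-d(m-1)$. By Lemma 2(i), the margin-closed models with list $(r_a)$ have codimension at least $\sum_a(r_a^2+d-1)-d\ge\kappa(d,1)$. ∎

The same argument gives the exact cost of requiring the margins to differ.

**Corollary 1.** *Let $k=1$ and $1\le s\le d$. The margin-closed models whose lag-one autocorrelations take at least $s$ distinct values have codimension*

$$\min\Big\{\sum_{a=1}^m(r_a^2+d-1):\ m\ge s,\ r_a\in\{1,2,\dots\},\ \sum_ar_a=d\Big\}-d .$$

*In particular, the codimension is $d(d-1)$ when all $d$ values are distinct.*

*Proof.* By Lemma 1, every lag-one autocorrelation is a root of $\mu$, so $m\ge s$ in the preceding proof. Proposition 1 attains the minimum. ∎

For $k\ge2$, the bound on $\mathcal A(x)$ is obtained from the ranks of the quadratic forms that define it. The Appendix shows that the models for which these ranks are unusually low are too few to affect the dimension.

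## 4 Numerical examples

### 4.1 A 4-dimensional VAR(1) model

In Example 1, take $\alpha=-\beta=1/2$. Let $W_t$ have unit variances, correlation $1/2$ for the pairs $(1,3)$ and $(2,4)$, and no other correlation. Its innovation covariance matrix is $\left(\begin{smallmatrix}3/4&5/8\\5/8&3/4\end{smallmatrix}\right)\otimes I_2$, which is positive definite. With $u_1=u_4=(1,1)^T$ and $u_2=u_3=(1,-1)^T$, the standardized process $Z_t$ has

$$\Phi_1=\frac1{14}\begin{pmatrix}9&0&4&4\\0&9&-4&4\\-4&4&-9&0\\-4&-4&0&-9\end{pmatrix},\qquad
\Gamma_0=\frac12\begin{pmatrix}2&0&0&-1\\0&2&1&0\\0&1&2&0\\-1&0&0&2\end{pmatrix}.$$

Here $\Phi_1^2=I/4$, and the diagonal of $\Gamma_1=\Phi_1\Gamma_0$ is $(\frac12,\frac12,-\frac12,-\frac12)$. This confirms that all four margins are AR(1).

Components 1 and 2 are uncorrelated at lag 0 but have correlations $\pm1/7$ at lags $\pm1$. The same is true of components 3 and 4. So no component satisfies either condition of Zhang et al. (2022).

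### 4.2 Parameter counts

Table 1 compares the numbers of correlation parameters for $k=1$. Its last row is exact by Theorem 1(b).

| $d$ | 2 | 3 | 4 | 5 | 10 | 25 | 100 |
|---|---|---|---|---|---|---|---|
| Unrestricted VAR(1) | 5 | 12 | 22 | 35 | 145 | 925 | 14950 |
| Families of Zhang et al. (2022) | 3 | 6 | 10 | 15 | 55 | 325 | 5050 |
| Largest margin-closed family | 3 | 6 | 12 | 19 | 94 | 705 | 13060 |

*Table 1: Numbers of parameters after standardizing the variances.*

## 5 Discussion

Closure under univariate margins does not by itself make a high-dimensional VAR model parsimonious. The fraction of parameters that it removes is of order $d^{-1/2}$, uniformly in $k$. For $k=1$, Corollary 1 shows that the count of Zhang et al. (2022) is optimal when all margins differ, so shared roots are necessary for any gain.

The families constructed here are required only to have AR($k$) univariate margins. No closure is claimed for their multivariate sub-processes, and estimation has not been addressed. It remains open whether $c(d,k)=\kappa(d,k)$ for all $k\ge2$ and $d<(200k)^2$. The constant 200 has not been optimized.

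## Appendix A Proofs

Throughout, $F$ is fixed, with minimal polynomial $\mu$ and multiplicity list $r_1\ge\dots\ge r_m$.

### A.1 Symmetry equations

For $0\le l\le2k-2$, write $l'=2k-2-l$. Let $c_j^T$ be the $j$th row of $C$, let $g_j$ be the $j$th column of $G$, and put $x_j=(c_j,g_j)\in\mathbb R^{2n}$. Since $\Gamma_{-h}=\Gamma_h^T$, every point of $\mathcal X_F$ satisfies

$$c_i^TF^lg_j-c_j^TF^{l'}g_i=0 .\tag{4}$$

We take (4) for $i<j$ with all $l$, and for $i=j$ with $l<k-1$. This gives $(2k-1)\binom d2+(k-1)d=2nd-N$ equations.

Call a list of $d\times d$ matrices $(B_0,\dots,B_{2k-2})$ *admissible* if $B_{l'}=-B_l^T$ for all $l$. Linear combinations of the equations (4) have the form $\sum_l\operatorname{tr}(B_lCF^lG)$, and their coefficients correspond bijectively to admissible lists. The gradient of such a combination with respect to $x_j$ is the $j$th column of

$$\sum_l\Lambda_lB_l,\qquad\text{where }\Lambda_l=\begin{pmatrix}F^lG\\-(CF^{l'})^T\end{pmatrix}.\tag{5}$$

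**Lemma A.1.** *At every point of $\mathcal X_F$, the matrix $\Lambda=(\Lambda_0,\dots,\Lambda_{2k-2})$ has independent columns. Consequently, (4) defines a manifold of dimension $N$ near that point. Moreover, for each $j$, the equations with indices $(i,j)$, $i\le j$, have independent gradients with respect to $x_j$.*

*Proof.* Changing $T$ multiplies $\Lambda$ by an invertible matrix, so take $T=I$. Suppose $\sum_l\Lambda_ly_l=0$, and put $W=\sum_ly_l^TZ_{-l}$. The upper block says that $\operatorname{Cov}(X_0,W)=0$. Since $E[Z_{-l}\mid X_{1-k}]=CF^{l'}X_{1-k}$, the lower block says that $E[W\mid X_{1-k}]=0$.

But $W$ is a linear function of $(X_0,X_{1-k})$, so its variance is zero. As $\Sigma$ is positive definite, all $y_l$ are zero.

The other claims follow from (5). For the last one, the relevant admissible lists are supported on row and column $j$, and such a list is determined by its $j$th columns. ∎

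### A.2 Intersections of quadrics

The next lemma adapts a standard count of zeros of quadratic forms over finite fields; compare Heath-Brown (2008). Its dimensions are complex dimensions.

**Lemma A.2.** *Let $q\mapsto S_q$ be a linear map from $\mathbb C^m$ to the complex symmetric $e\times e$ matrices, and put $\mathcal R_\rho=\{q:\operatorname{rank}S_q\le\rho\}$. For any linear functional $b$ on $\mathbb C^m$, the variety*

$$\mathcal B=\{v\in\mathbb C^e:\ v^TS_qv=b(q)\text{ for all }q\}$$

*has codimension at least $\sigma=\min_{0\le\rho\le e}(\operatorname{codim}\mathcal R_\rho+\rho/2)$.*

*Proof.* The coefficients and $1/2$ generate a finitely generated subring of $\mathbb C$. Fibre dimensions are constant over a nonempty open subset of its spectrum. So we can reduce modulo a maximal ideal without changing the dimensions of $\mathcal B$ and the $\mathcal R_\rho$. The residue field is finite and has odd characteristic.

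Over an extension with $Q$ elements and a nontrivial additive character $\chi$,

$$\#\mathcal B=Q^{-m}\sum_q\chi(-b(q))\sum_v\chi(v^TS_qv).$$

If $S_q$ has rank $\rho$, diagonalization and the quadratic Gauss sum show that the inner sum has modulus $Q^{e-\rho/2}$. There are $O(Q^{\dim\mathcal R_\rho})$ such $q$. Hence $\#\mathcal B=O(Q^{e-\sigma})$.

By Lang and Weil (1954), a nonempty variety $\mathcal B$ has at least $Q^{\dim\mathcal B}/2$ points over infinitely many extensions. So $\dim\mathcal B\le e-\sigma$. ∎

We apply the lemma with $q$ in the $m$-dimensional space $\mathcal R=\mathbb C[z]/(\mu)$. For an integer $\tau\ge0$, define

$$\mathcal T_\tau=\{q\in\mathcal R:\operatorname{rank}q(F)\le\tau\},\qquad m_\tau=\min\{g\ge0:\ r_1+\dots+r_g\ge n-\tau\}.$$

Note that $m_\tau-1\le m_{\tau+1}\le m_\tau$.

The rank of $q(F)$ depends only on $\gcd(q,\mu)$. So $\mathcal T_\tau$ is the union of the subspaces $p\mathcal R$, over the monic divisors $p$ of $\mu$ with $\operatorname{rank}p(F)\le\tau$. By the facts listed in Section 3.3, each such $p$ has $\deg p\ge m_\tau$ and $m-\deg p\le\tau$. Therefore

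$$\operatorname{codim}_{\mathbb C}\mathcal T_\tau\ge m_\tau,\qquad\dim_{\mathbb C}\mathcal T_\tau\le\tau .\tag{6}$$

### A.3 Level sets of symmetrized autocovariances

For $x=(C,G)$ and $q\in\mathcal R$, put

$$S_q(x)=Cq(F)G+(Cq(F)G)^T .$$

Let $\mathcal N$ be the image in $\mathcal R$ of the polynomials $\nu=\sum_{l=0}^{2k-2}\nu_lz^l$ with $\nu_{l'}=-\nu_l$. Its dimension is at most $k-1$, and $S_\nu=0$ on $\mathcal X_F$ by (4). Define

$$\tau(q)=\min_{\nu\in\mathcal N}\operatorname{rank}\,(q-\nu)(F).$$

**Lemma A.3.** *If $d\ge4$, every level set of $S_q$ in $\mathcal X_F$ has dimension at most $N-\tau(q)d/(16k)$.*

*Proof.* Fix a point of $\mathcal X_F$. Restrict the differential of $S_q$ to the tangent space of the manifold (4), and let $R$ be the rank of its complex-linear extension. The real rank is at least $R$. By the implicit function theorem, it is enough to show that $\tau(q)\le16kR/d$. This is immediate if $R>d^2/16$, so assume $R\le d^2/16$.

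Let $\mathcal K$ be the space of complex symmetric matrices $Y$ for which $\operatorname{tr}(Y\,\mathrm dS_q)$ vanishes on the tangent space. It has codimension $R$ among the symmetric matrices. The gradient of $\frac12\operatorname{tr}(YS_q)$ is $\Xi Y$, where

$$\Xi=\begin{pmatrix}q(F)G\\(Cq(F))^T\end{pmatrix}.$$

By (5), $Y\in\mathcal K$ if and only if $\Xi Y=\sum_l\Lambda_lB_l$ for a complex admissible list.

Write $\Xi=\sum_l\Lambda_lA_l+\Xi'$, with the columns of $\Xi'$ in a fixed complement of the range of $\Lambda$. Lemma A.1 forces $B_l=A_lY$. So every $Y\in\mathcal K$ satisfies

$$\Xi'Y=0,\qquad A_{l'}Y+YA_l^T=0\quad\text{for all }l.\tag{7}$$

We show that the $A_l$ act as scalars on a large common subspace.

*Step 1.* The symmetric matrices that vanish on a given subspace of dimension $u$ form a space of dimension $\binom{d-u+1}2$. Its codimension is at least $ud/2$. The first equation in (7) therefore gives $\operatorname{rank}\Xi'\le2R/d$.

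*Step 2.* Choose a maximal linearly independent family $y_1,z_1,\dots,y_b,z_b$ in which each $z_i$ equals $A_l^Ty_i$ for some $l$. Let $L$ be its span. By (7), a matrix in $\mathcal K$ that kills all the $y_i$ also kills all the $z_i$. Hence

$$R\ge\binom{d-b+1}2-\binom{d-2b+1}2=\frac{b(2d-3b+1)}2\ge\frac{bd}4,$$

where we used $b\le d/2$. Thus $\dim L\le8R/d\le d/2$.

*Step 3.* By maximality, for each $l$ and each $y\notin L$ there is a scalar $\nu_l(y)$ with $A_l^Ty\equiv\nu_l(y)y$ modulo $L$. If $y$ and $\tilde y$ are independent modulo $L$, applying this to $y+\tilde y$ gives $\nu_l(y)=\nu_l(\tilde y)$. Since $\dim(\mathbb C^d/L)\ge2$, the scalar is a constant $\nu_l$.

So $A_l^T-\nu_lI$ maps $\mathbb C^d$ into $L$. Equivalently, $A_l-\nu_lI$ vanishes on $L^\perp=\{y:y^Tz=0\text{ for all }z\in L\}$.

*Step 4.* The space $E=L^\perp\cap\ker\Xi'$ has codimension at most $10R/d\le5d/8$. The symmetric matrices with range in $E$ form a space of dimension at least $9d^2/128>R$. So one of them is a nonzero element $Y$ of $\mathcal K$. For this $Y$, (7) reads $(\nu_{l'}+\nu_l)Y=0$. Hence $\nu=\sum_l\nu_lz^l$ belongs to $\mathcal N$.

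For $y\in E$ we have $\Xi y=\sum_l\nu_l\Lambda_ly$. The upper block of this identity is $(q-\nu)(F)Gy=0$. So $(q-\nu)(F)G$ has rank at most $10R/d$. Since $(G,\dots,F^{k-1}G)$ is invertible and $F$ commutes with $(q-\nu)(F)$, it follows that $\operatorname{rank}\,(q-\nu)(F)\le10kR/d$. ∎

### A.4 Proof of Theorem 1(b) for $d\ge(200k)^2$

For $0\le\rho\le d$ and $0\le\tau\le n$, let $\mathcal Y_{\rho,\tau}$ be the set of $x\in\mathcal X_F$ with the following two properties:

1. $\dim\mathcal A(x)\le d-(m_\tau-k+\rho/2)$;
2. $\operatorname{rank}S_q(x)\le\rho$ for some $q\in\mathcal T_\tau$ with $\tau(q)=\tau$.

These sets are semialgebraic and invariant under $GL_d(\mathbb R)$.

*The sets cover $\mathcal X_F$.* Fix $x$, and scale each $v\in\mathcal A(x)$ so that $v^T\Gamma_0v=1$. By Lemma 1 and (1), there are only finitely many possibilities for the functional $q\mapsto v^TS_q(x)v$. So Lemma A.2 gives a value of $\rho$ such that

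$$d-\dim\mathcal A(x)\ge\operatorname{codim}\mathcal R_\rho+\rho/2-1 .$$

Let $\tau$ be the largest value of $\tau(q)$ on $\mathcal R_\rho$. Then $\mathcal R_\rho\subset\mathcal T_\tau+\mathcal N$. By (6), $\operatorname{codim}\mathcal R_\rho\ge m_\tau-k+1$, which gives property 1. Subtracting a suitable element of $\mathcal N$ from a maximizer $q$ gives property 2.

*Dimension of each set.* By (6), the polynomial $q$ in property 2 ranges over a set of real dimension at most $2\tau$. A complex symmetric matrix of rank at most $\rho$ has the form $MM^T$ with $M\in\mathbb C^{d\times\rho}$, so these matrices form a set of real dimension at most $2\rho d$. For fixed $q$ and a fixed value of $S_q$, Lemma A.3 applies. Using also $\dim\mathcal X_F\le N$, we get

$$N-\dim\mathcal Y_{\rho,\tau}\ge\max\Big\{0,\ \frac{\tau d}{16k}-2\rho d-2\tau\Big\}\ge\frac{\tau d}{64k}-\frac{\rho d}2-\frac\tau2 .$$

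Now apply Lemma 2(ii) with property 1. The terms in $\rho$ cancel, and

$$N-\dim(\mathcal Y_{\rho,\tau}\cap\mathcal Z_F)\ge d(m_\tau-k)+\tau\Big(\frac d{64k}-\frac12\Big).$$

Since $\sqrt d\ge200k$, the coefficient of $\tau$ is at least $\frac{25}8\sqrt d-\frac12\ge2\sqrt{2d}+2$.

*Conclusion.* By Lemma 2(i), the margin-closed models with list $(r_a)$ have codimension at least the minimum over $\tau$ of

$$\sum_{a=1}^m(r_a^2-1)+d(m_\tau-k)+(2\sqrt{2d}+2)\tau .$$

Drop the terms with $a>m_\tau$, and put $s=r_1+\dots+r_{m_\tau}\ge n-\tau$. The expression is then at least

$$K(s)+(2\sqrt{2d}+2)(n-s)-kd .$$

By (2), this is at least $\kappa(d,k)$. There are finitely many lists, so $c(d,k)\ge\kappa(d,k)$. ∎

### A.5 Proof of Theorem 1(c)

We choose $x_1,\dots,x_d$ one at a time. Given $x_1,\dots,x_{j-1}$, let $\mathcal B_j$ be the set of $x_j$ such that $(x_1,\dots,x_j)$ extends to a point of $\mathcal Z_F$. Assume that it is nonempty, and put $w_j=(2k-1)(j-1)$.

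By Lemma A.1, the equations (4) with $i<j$ confine $x_j$ to a linear subspace $U_j\subset\mathbb R^{2n}$ of codimension $w_j$. Including the equations with $i=j$ gives

$$\dim\mathcal B_j\le e_j:=2n-w_j-(k-1),\qquad\text{where }\sum_je_j=N.\tag{8}$$

Closure gives a second bound. The quadratic form $(c,g)\mapsto c^Tq(F)g$ has rank $2\operatorname{rank}q(F)$ on $\mathbb C^{2n}$. Restriction to the complexification of $U_j$ lowers the rank by at most $2w_j$. If the restriction has rank at most $\rho$, then $q\in\mathcal T_{w_j+\lfloor\rho/2\rfloor}$. By (6), this set has codimension at least $m_{w_j}-\rho/2$.

Scale $x_j\in\mathcal B_j$ so that component $j$ has unit variance. By Lemma 1, there are finitely many possibilities for the functional $q\mapsto c_j^Tq(F)g_j$. Lemma A.2 then gives

$$\dim\mathcal B_j\le(2n-w_j)-m_{w_j}+1=e_j-(m_{w_j}-k).\tag{9}$$

Let $g=m_{\lfloor n/2\rfloor}\ge1$. At least $d/4$ indices $j$ have $w_j\le n/2$, and for these $m_{w_j}\ge g$. Combining (8) and (9) and adding over $j$, we get

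$$\dim\mathcal Z_F\le N-\frac d4\max\{0,\ g-k\}.$$

Also $r_1+\dots+r_g\ge n/2$, so the Cauchy–Schwarz inequality gives $\sum_a(r_a^2-1)\ge n^2/(4g)-g$. By Lemma 2(i), the margin-closed models with list $(r_a)$ have codimension at least

$$\frac{n^2}{4g}+\frac{(d-4)g}4-\frac{kd}4\ \ge\ \frac{kd}2\sqrt{d-4}-\frac{kd}4 .$$

Finally, $\frac12\sqrt{d-4}-\frac14-\frac19\sqrt d$ is positive at $d=5$ and increasing in $d$. ∎
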